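# Resolving the shortest edges of gene order phylogenies by learning whole ancestral genomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random inversions destroy the adjacencies of an ancestral genome, and a constant fraction of them may be inherited by no living species. Previous methods with guarantees on deep trees learn only part of each ancestor, and they resolve an edge only when it is long enough to stand out from the resulting noise. We ask how short an edge of a gene order phylogeny can be.

Let the tree have $n$ taxa and $N\ge\log^5 n$ genes, with at most $gN$ inversions on each edge for a small constant $g$. We show that the answer is $(1+o(1))\log n/\log\log n$ inversions, however large $N$ is. Above this length a polynomial time algorithm reconstructs every binary tree. Below it no method can.

The main tool is a recursive majority on subspaces in place of adjacencies. Given the topology, it learns the *entire* gene order of an ancestor at any depth with probability $1-O(g^2)-o(1)$, from only logarithmically many genes. The order $g^2$ is optimal.

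**Keywords:** phylogeny, gene order, ancestral reconstruction, rank distance

## 1 Introduction

An inversion cuts a chromosome in two places and reverses the piece between the cuts. The gene orders of living species therefore carry a record of their phylogeny. Adkins, Fakcharoenphol, and Rao [1] read this record by treating adjacencies as characters. They learn a constant fraction of each ancestor's adjacencies by recursive majority, and they estimate distances by counting shared adjacencies.

Such a count fluctuates on the scale $\sqrt N$ when edges carry a linear number of inversions. Accordingly, the number of genes used in [1] is inversely quadratic in the shortest edge length, which corresponds to edges with order $\sqrt{N\log n}$ inversions. In this paper we show that almost none of this noise is inherent in the data, and we determine the shortest edge that can be resolved.

### 1.1 Background

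A *genome* is a signed circular permutation of $N$ genes, up to rotation and reflection. Each gene has two ends.

**Definition 1.** An *adjacency* is a pair of gene ends that meet on the circle. We identify a genome with its $N$ adjacencies, which form a perfect matching of the $2N$ ends.

An *inversion* removes two adjacencies and rejoins their four ends in the one other way that gives a single circle. A random inversion is uniform among the $N_2=\binom N2$ choices.

We use the Nadeau–Taylor model as in [1]. The phylogeny $T$ has $n$ labelled leaves, and its interior vertices have degree three. Each edge has an unknown integer *length*, the number of independent random inversions applied along it. Evolution starts from an arbitrary genome at a root, which may be a vertex or a point on an edge.

We write $[u,v]$ for the path between two vertices and $D(u,v)$ for its length. A vertex also stands for its genome. A *clade* is the subtree on one side of an edge, and its *top* is its endpoint of that edge. Logarithms are natural, and

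$$K=\lfloor gN\rfloor,\qquad M=\lfloor N/2000\rfloor,\qquad \kappa=\frac{\log n}{\log\log n}.$$

### 1.2 Our Approach

An inversion destroys two adjacencies but preserves their union, a set of four ends. If a genome is represented by the span of its adjacencies over $\mathbb F_2$, an inversion therefore removes exactly one dimension. When the linear constraints imposed by nearby inversions are independent, distances add exactly and the majority of three subspaces is exactly the ancestor. Dependencies are cycles in a sparse random graph, so there are typically $O(1)$ of them.

A short edge of length $k$ is misread only if about $k$ dependencies occur around it. This has probability about $k^{-k}$, and the threshold is the solution of $k^k=n$.

On an unknown tree, the algorithm uses the data to choose which estimates to combine, and this could correlate their errors. We add random perturbations that confine each choice to a short list which does not depend on the data.

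### 1.3 Related work

Learning ancestors to reconstruct deep trees from logarithmic data is due to Mossel [10] and to Daskalakis, Mossel, and Roch [4]. The algorithm of [1] builds on that of Mihaescu, Hill, and Rao [8]. For sequence data, an inverse quadratic dependence on the shortest edge is necessary [12]. Our results show that it is not necessary for gene order. For independent characters without homoplasy, Mossel and Steel [11] reconstruct the tree from order $\log n$ expected changes on the shortest edge.

Wang and Warnow [13] estimate evolutionary distances from breakpoints. Berestycki and Durrett [2] relate rearrangement distance along one lineage to the random graph whose edges are the pairs of cuts. For random transpositions they show that, below the critical time, the distance falls short of the number of steps by twice an asymptotically Poisson variable. We use their graph. Jamshidpey and Sankoff [5] show that the median score of a fixed number of genomes estimates their divergence time.

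On genomes, our metric is the double-cut-and-join distance [14]. On subspaces it is half the metric of [7]. Zanetti, Biller, and Meidanis [15] and Chindelevitch, Zanetti, and Meidanis [3] treat rearrangement distance as a rank. They build medians of three genomes from the subspaces on which two inputs agree, and our majority is a version of that idea. We know of no earlier bound on the error of such a median that is uniform in the depth of the tree.

## 2 Results and Framework

### 2.1 The results

Both theorems assume $0<g\le g_0$, where $g_0$ is an absolute constant. We take it so small that each fixed multiple of $K$ appearing below is at most $M/10$.

**Theorem 1.** *There are absolute constants $C,c>0$ such that the following hold for trees whose edge lengths are at most $gN$.*

1. *Let $N\ge C\log n$. Given the topology and the leaf genomes, a polynomial time algorithm outputs for each interior vertex $v$ a set of adjacencies $\tilde v$ with*
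$$\mathbf E\,|\tilde v\,\triangle\, v|\le C\left(g^2+\frac{\log^2N}{N}\right).$$
*In particular, the same quantity bounds $\Pr[\tilde v\ne v]$.*
2. *For fixed $g$ and large $N$, every estimator has $\Pr[\tilde v\neq v]\ge cg^2$ on some tree with three leaves.*

**Theorem 2.** *Fix $g$ and $0<\epsilon<1$, and let $n\to\infty$ with $N\ge\log^5n$.*

1. *A randomized polynomial time algorithm reconstructs, with probability $1-o(1)$, the topology of every tree whose edge lengths lie in $[(1+\epsilon)\kappa,\,gN]$.*
2. *Every estimator has success probability $o(1)$ on some tree whose edge lengths lie in $[(1-\epsilon)\kappa,\,gN]$.*

*Remark 1.* Suppose instead that the lengths are independent Poisson variables with means between $(1+\epsilon)\log n$ and $gN/2$. With probability $1-o(1)$ they all lie in $[2\kappa,gN]$, so Theorem 2 applies. With means $(1-\epsilon)\log n$, many edges carry no inversion at all. The algorithm thus reaches the exact threshold in the Poisson model too.

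### 2.2 Slots, Subspaces and Dependencies

Label the adjacencies of the root by *slots* $1,\dots,N$. When an inversion removes the adjacencies in slots $i,j$, assign these slots to the two new adjacencies by any fixed rule. We call $\{i,j\}$ the *pair* of the inversion. All pairs in the tree are independent and uniform. We identify sets of slots with vectors in $\mathbb F_2^N$, and sets of gene ends with vectors in $\mathbb F_2^{2N}$.

For a genome $w$, let $\phi_w:\mathbb F_2^N\to\mathbb F_2^{2N}$ send a set of slots to the union of its adjacencies in $w$. Let $V_w$ be the image. Under the standard dot product, $V_w=V_w^\perp$. A subspace $L$ is *isotropic* if $L\subseteq L^\perp$. We use the metric

$$d(L,L')=\tfrac12(\dim L+\dim L')-\dim(L\cap L').$$

Thus $d(V_u,V_v)$ is $N$ minus the number of alternating cycles of $u\cup v$, where a common adjacency counts as a cycle. An inversion moves a genome by distance $1$.

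The next definition describes the errors that a learned genome may have.

**Definition 2.** A *source* on a clade $A$ is a vertex $x\in A$ together with a random set $S$ of *dirty* slots such that:

- (a) $S$ is a function of the pairs on the edges of $A$, and this function commutes with permutations of the slots;
- (b) no pair on the path from $x$ to the top of $A$ has exactly one slot in $S$.

An *estimate* for the source is any isotropic subspace that contains every adjacency of $x$ whose slot is not dirty.

The algorithm sees only estimates. Slots and dirty sets belong to the analysis.

**Definition 3.** Take two to four sources $(x_i,S_i)$ on disjoint clades, and let $H$ be the subtree spanned by the $x_i$. Their *system* $\Gamma$ is the following multiset of vectors in $\mathbb F_2^N$. For each $i$ it contains a *mark* $\{j\}$ for every $j\in S_i$. It also contains all pairs on $H$, except the pairs inside $S_i$ on the path from $x_i$ to the top of its clade. The pairs on any fixed subtree $H$, with no marks, also form a system.

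For a multiset of vectors, let $\nu$ denote its size minus its rank. This function is monotone and supermodular. The pairs of a system form a multigraph on the slots. A component is *bad* if its pairs and marks are linearly dependent, that is, if it has a cycle or two marks. Let $S(\Gamma)$ be the union of the bad components.

For one application we declare some fixed inversions of $H$ *special*. Let $\nu^*$ be $\nu(\Gamma)$ plus the number of special pairs in bad components.

**Lemma 1.** *Let $H$ carry $h$ inversions, of which $h'$ are special. Let $\lambda\ge1$ and $s\ge0$ satisfy $h+\lambda h'\le M$ and $8\lambda s\le N$. Let $\mathcal A$ be the event that each source has at most $s$ dirty slots and each bad component has at most $2N/\lambda$ slots. For an absolute constant $C_0$,*

$$\mathbf E\left[1_{\mathcal A}\left(2^{|S(\Gamma)|}\lambda^{\nu^*}-1\right)\right]\le\exp\left(C_0\lambda\left(\frac{(h+\lambda h')^2}{N^2}+\frac{s^2}N\right)\right)-1 .$$

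The proof is in the appendix. The condition on bad components is vacuous when $\lambda\le2$.

**Corollary 1.** *There is an absolute constant $c_1$ with the following property. Call a system* regular *if $|S(\Gamma)|\le c_1\log n$ and $\nu(\Gamma)\le c_1\kappa$. Let $n$ be large, $N\ge\log^5n$ and $h\le M$. The probability that all sources have at most $\sqrt N$ dirty slots and the system is not regular is at most $n^{-20}$.*

*Proof.* Apply Markov's inequality with $s=\sqrt N$ and $h'=0$. Take $\lambda=1$ to bound $|S(\Gamma)|$. Since $c_1\log n\le 2N/\log n$, we may then take $\lambda=\log n$ to bound $\nu(\Gamma)$. ∎

## 3 Estimating evolutionary distance by rank

Say that $L$ is *seen from $w$ through* a multiset $\Gamma$ if $L$ is isotropic and contains $\phi_w(\Gamma^\perp)$.

If $w$ and $w'$ differ by an inversion with pair $\{i,j\}$, then $\phi_w(z)=\phi_{w'}(z)$ whenever $z_i=z_j$. Hence we may move the viewpoint along a path by adding the pairs on that path to $\Gamma$. In particular, an estimate for a source $(x,S)$ is seen from $w$ through the marks of $S$ and the pairs on $[x,w]$. Pairs inside $S$ may be omitted, because the marks span them.

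**Lemma 2.** *Let $L_1$ be seen from $u$ through $\Gamma_1$, and $L_2$ from $v$ through $\Gamma_2$. Let $\Pi$ be the pairs on $[u,v]$, and let $+$ denote the union of multisets. Then*

$$d(L_1,L_2)\ge d(L_1,V_u)+D(u,v)+d(V_v,L_2)-2\nu(\Gamma_1+\Pi+\Gamma_2).$$

*Proof.* First let $u=v$. Put $W_i=(\phi_u^{-1}L_i)^\perp$, a subspace of the span $\langle\Gamma_i\rangle$. Then $\dim(L_i\cap V_u)=N-\dim W_i$.

The transpose of $\phi_u$ has kernel $V_u^\perp=V_u$, and by isotropy it maps $L_i$ into $W_i$. Its restriction to $L_1\cap L_2$ therefore has image in $W_1\cap W_2$ and kernel of dimension $N-\dim(W_1+W_2)$. So

$$\dim(L_1\cap L_2)\le N-\dim W_1-\dim W_2+2\dim(W_1\cap W_2).$$

We also have $\dim(W_1\cap W_2)\le\dim(\langle\Gamma_1\rangle\cap\langle\Gamma_2\rangle)\le\nu(\Gamma_1+\Gamma_2)-\nu(\Gamma_1)$. Hence

$$d(L_1,L_2)\ge d(L_1,V_u)+d(V_u,L_2)-2\big(\nu(\Gamma_1+\Gamma_2)-\nu(\Gamma_1)\big).\tag{1}$$

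In general, walk from $u$ to $v$ one inversion at a time. The next genome is seen from the current one through a single pair. Apply (1) to $L_1$ and the next genome at each step, and finally to $L_1$ and $L_2$ at $v$. The error terms telescope. ∎

Given four subspaces, the *four point method* returns the split $ij|kl$ that minimizes $d(L_i,L_j)+d(L_k,L_l)$.

**Lemma 3.** *Let four sources on disjoint clades have system $\Gamma$. Let the middle path of their quartet have length $m$ and pairs $\Pi$. If $\nu(\Gamma)+\nu(\Pi)<m$, the four point method is correct on any estimates for these sources.*

*Proof.* Let the true split be $12|34$, with middle path $[u,v]$. Write $\Gamma=\Pi+\Gamma_1+\dots+\Gamma_4$, where $L_1,L_2$ are seen from $u$ through $\Gamma_1,\Gamma_2$, and $L_3,L_4$ from $v$ through $\Gamma_3,\Gamma_4$. Lemma 2, the triangle inequality and supermodularity give

$$\begin{aligned}&d(L_1,L_3)+d(L_2,L_4)-d(L_1,L_2)-d(L_3,L_4)\\&\qquad\ge 2m-2\nu(\Gamma_1+\Pi+\Gamma_3)-2\nu(\Gamma_2+\Pi+\Gamma_4)\ge 2m-2\nu(\Gamma)-2\nu(\Pi)>0.\end{aligned}$$

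The other wrong split is symmetric. ∎

We also need a cruder bound for all pairs of vertices. A vertex $v$ is *located* if we hold a subspace within distance $2c_1\kappa$ of $V_v$. For located $u,v$, let $\hat d(u,v)$ be the minimum of $M/4$ and the distance between their subspaces. Put $\eta=6c_1\kappa$.

**Lemma 4.** *Let $N\ge\log^5n$. With probability $1-o(1)$, for all vertices $u,v$ and all subspaces locating them,*
$$|\hat d(u,v)-\min(D(u,v),M/4)|\le\eta .$$

*Proof.* If $D(u,v)\le M$, Lemma 2 and Corollary 1 give $|d(V_u,V_v)-D(u,v)|\le2c_1\kappa$. It remains to show that $d(V_u,V_v)\ge M/3$ when $D(u,v)>M$.

The inversion chain is symmetric and invariant under relabelling genes, so we may regard $v$ as evolving from $u$. By Corollary 1, the pairs of the last $M$ steps have rank at least $M-c_1\kappa$, so they touch at least that many slots.

An absent adjacency can be created by at most one inversion. Each step therefore creates an adjacency of $u$ with conditional probability at most $N/N_2$. Except with probability $n^{-\omega(1)}$, at most $\log n$ of the last $M$ steps do so. Thus $v$ has $M-O(\log n)$ adjacencies outside $u$. A cycle containing one of them contains at least two, so $d(V_u,V_v)\ge M/2-O(\log n)$. A union bound over $u,v$ completes the proof. ∎

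## 4 Learning Whole Ancestral Genomes

We learn by the rule

$$\operatorname{Maj}(L_1,L_2,L_3)=(L_1\cap L_2)+(L_1\cap L_3)+(L_2\cap L_3),$$

which is computed by Gaussian elimination.

**Lemma 5.** *Let three sources on disjoint clades have system $\Gamma$ and estimates $L_1,L_2,L_3$. Let $x$ be the vertex where the paths between them meet. Then $L=\operatorname{Maj}(L_1,L_2,L_3)$ is isotropic, contains every adjacency of $x$ with slot outside $S(\Gamma)$, and satisfies $d(L,V_x)\le2\nu(\Gamma)$.*

*Proof.* Any two summands of $L$ lie in a common $L_i$, so $L$ is isotropic. Write $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$, with $L_i$ seen from $x$ through $\Gamma_i$.

Given $z\in\mathbb F_2^N$ and $i\in\{1,2\}$, we seek a vector $z^i$ that has the same dot products as $z$ with the members of $\Gamma_i$ and is orthogonal to the other members of $\Gamma$. If both vectors exist, then

$$\phi_x(z^1)\in L_2\cap L_3,\qquad \phi_x(z^2)\in L_1\cap L_3,\qquad \phi_x(z+z^1+z^2)\in L_1\cap L_2,$$

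so $\phi_x(z)\in L$.

Each $z^i$ exists provided that $z$ satisfies $\nu(\Gamma)$ linear conditions, one for each member of a basis of the dependencies in $\Gamma$. Hence $\dim(L\cap V_x)\ge N-2\nu(\Gamma)$, while isotropy gives $\dim L\le N$. Dependencies involve only bad components, so all the conditions hold when $z$ vanishes on $S(\Gamma)$. ∎

We now give each clade $A$ a source $(x_A,S_A)$ and an estimate $L_A$. For a single leaf $x$ we use $(x,\emptyset)$ and $V_x$. Otherwise $A$ has two child clades $A',A''$, where $A'$ contains the smallest leaf label of $A$. Let $x_A$ be the top of $A'$.

- If $x_A$ is a leaf, put $S_A=\emptyset$ and $L_A=V_{x_A}$.
- Otherwise let $A_1,A_2$ be the child clades of $A'$. Put $L_A=\operatorname{Maj}(L_{A_1},L_{A_2},L_{A''})$ and $S_A=S(\Gamma)$, where $\Gamma$ is the system of these three sources.

The system spans at most seven edges of $A$. It includes all pairs on the edge from $x_A$ to the top of $A$. So Definition 2 is satisfied, and $L_A$ is an estimate by Lemma 5.

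*Proof of Theorem 1(1).* Let $\tau(t)=\max_A\Pr[|S_A|>t]$. Choose $\gamma\le1/8$ with $2C_0\gamma\le\log2-1/2$, and let $s\le\min(2t,\gamma N)$. By Lemma 1 with $\lambda=1$, the probability that the three inputs of $A$ have at most $s$ dirty slots each while $|S_A|>t$ is at most

$$2^{-t}e^{C_0(1+s^2/N)}\le e^{C_0-t/2}.$$

Take $s=t=\gamma N$ and sum over the fewer than $4n$ clades. Since $N\ge C\log n$, this gives $\tau(\gamma N)\le e^{C_0-\gamma N/4}$. Taking $s=2t$ gives $\tau(t)\le3\tau(2t)+e^{C_0-t/2}$ for $t\le\gamma N/2$. So for $t=\gamma N/2^j\ge1$,

$$\tau(t)\le e^{C_0}\sum_{i\ge0}3^ie^{-2^it/4}=O(e^{-t/4}).$$

Fix such a $t$ between $8\log N$ and $16\log N$.

For an interior vertex $v$, let $\Gamma$ be the system of the three clades around $v$, and let $L$ be the majority of their estimates. Lemma 1 with $\lambda=1$, $s=t$ and $h\le6K$ gives

$$\mathbf E|S(\Gamma)|\le O(g^2+t^2/N)+3N\tau(t)=O(g^2+\log^2N/N).$$

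Output the vectors of weight two in $L$. By isotropy they form a matching. By Lemma 5 this matching contains all but at most $|S(\Gamma)|$ adjacencies of $v$. Hence $|\tilde v\triangle v|\le2|S(\Gamma)|$. ∎

The next lemma supplies the constant in Theorem 2.

**Lemma 6.** *Assume the hypotheses of Theorem 2(1), and let $r$ be a constant with $4(r+1)K\le M/2$. With probability $1-o(1)$, every $L_A$ locates $x_A$, and the four point method is correct on every four disjoint clades whose tops are pairwise at most $r$ edges apart.*

*Proof.* By Corollary 1 and induction on the size of $A$, all systems defining the $L_A$ are regular with probability $1-o(1)$. Lemma 5 gives the first claim.

There are $O(n)$ quadruples in the second claim, and we may assume that their systems are regular too. Fix one, with middle length $m\ge k=\lceil(1+\epsilon)\kappa\rceil$. By Lemma 3, failure requires $\nu(\Gamma)+\nu(\Pi)\ge m$.

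If $m\le2k$, declare the middle inversions special. Then $\nu^*\ge\nu(\Gamma)+\nu(\Pi)$. If $m>2k$, declare none special and use $\nu(\Pi)\le\nu(\Gamma)$. In both cases failure implies $\nu^*\ge k$. Lemma 1 with $\lambda=k$ and $s=\sqrt N$ bounds its probability by

$$e^{O(k)}k^{-k}=n^{-1-\epsilon+o(1)}.\qquad∎$$

## 5 Reconstructing the Tree

In this section we prove Theorem 2(1). We may take $g=g_0$, and we assume the conclusions of Lemmas 4 and 6.

We would like to build the tree by joining sibling clades. However, a branch whose leaves are all far away may attach between two apparent siblings. We therefore begin by locating every *deep* vertex, meaning one at distance at least $5K$ from all leaves.

### 5.1 Locating the deep vertices

**Lemma 7.** *With probability $1-o(1)$, a polynomial time algorithm produces a family of subspaces such that each locates a vertex and every deep vertex is located.*

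We first describe an ideal dynamic program that knows $D$. We then show that the algorithm can follow it closely enough.

**Names and moves.** The *median* of three vertices is the vertex where the paths between them meet. A *name* consists of two ordered triples of leaves. Their medians are its *centre* $x$ and its *target* $z$. A *leaf name* repeats one leaf six times.

A *move* is an ordered triple of names, called its inputs. It *produces* a name whose first triple lists the first leaf of each input, and whose second triple is the first triple of the third input.

Write $(p|q)_o=\frac12(D(o,p)+D(o,q)-D(p,q))$. Let the inputs of a move have centres $x_i$ and targets $z_i$, with indices modulo 3, and put

$$\alpha_i=(z_i|x_{i+1})_{x_i},\qquad\beta_i=(x_{i+1}|x_{i+2})_{x_i}-\alpha_i .$$

The *margin* of the move is the positive part of the minimum of the following numbers:

- $60K-D(p,q)$, for $p,q$ among the six centres and targets;
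- $\beta_i-4K$, for each $i$;
- $\alpha_i$ and $4K-\alpha_i$, for each input that is not a leaf name.

Suppose the margin is positive. Let $x$ be the median of $x_1,x_2,x_3$, and let $y_i$ be the median of $x_i,z_i,x_{i+1}$. Then $y_i$ lies on $[x_i,x]$, at distance $\alpha_i$ from $x_i$ and $\beta_i>4K$ from $x$. Let $A_i$ be the clade with top $y_i$ that does not contain $x$. These three clades are disjoint.

**Values and lists.** There are $\lceil\log_2n\rceil$ rounds. In each round, each move receives an independent *toll* $12\eta(50\log n-\xi)$, where $\xi$ is exponential with mean one. There are $n^{18}$ moves, so all tolls are nonnegative with probability $1-o(1)$.

Leaf names always have *value* $K$, and other names start with value $0$. In each round, the *score* of a move is the minimum of its margin and the previous values of its inputs, less its toll. The new value of a non-leaf name is the largest score of a move producing it, or $0$ if no such score is positive. Its *list* consists of the moves producing it whose scores are positive and within $6\eta$ of the best.

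Lists are short, by the exponential shift argument of [9, Lemma 2.2]. Condition on the earlier rounds, on the $j$th largest score, and on which $j-1$ moves exceed it. By lack of memory their excesses are independent, and each is at most $6\eta$ with probability at most $1-e^{-1/2}<1/2$. So a list has $j$ or more members with probability at most $2^{1-j}$. With probability $1-o(1)$, all lists have at most $50\log n$ members.

Fix tolls with these two properties. The values and lists are now deterministic.

**Dirty sets.** The *region* of a non-leaf name is $T$ without the branches that hang off $[x,z]$ at distance strictly between $0$ and $4K$ from $x$. The region of a leaf name is its leaf, and its dirty set is empty.

By induction on rounds, we give each non-leaf name of positive value a dirty set and verify the following properties:

- $D(x,z)>4K$, and the first leaf of the name lies in its region.
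- The dirty set is a function of the pairs in the region that commutes with permutations of the slots.
- No pair within the first $4K$ steps of $[x,z]$ has exactly one dirty slot.

Consider a listed move. Its margin and the values of its inputs are positive. For a non-leaf input we have $0<\alpha_i<4K<D(x_i,z_i)$, so the branch at $y_i$ containing $x$ is excluded from the input's region. Thus the region of each input lies in $A_i$, and the input's centre and dirty set form a source on $A_i$.

The first leaves of the inputs lie in $A_1,A_2,A_3$. So the name produced has centre $x$ and target $x_3$. Since $\beta_3>4K$, its region contains the three clades and the paths $[x,y_i]$. Define its dirty set to be the union of the sets $S(\Gamma)$ over the systems of all its listed moves. Each of these systems includes all pairs on its path $[x,y_3]$. The three properties follow.

There are at most $n^7$ listed moves in all, and each system has $h\le180K$. Since $50c_1\log^2n\le\sqrt N$, Corollary 1 and induction show that all these systems are regular with probability $1-o(1)$. Assume this.

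**The algorithm.** The algorithm runs the same program with the same tolls, using $\hat d$ in place of $D$. It always *keeps* the leaf names, with their observed genomes. In each round it considers only moves whose inputs were kept in the previous round. It keeps a name if its best computed score exceeds $3\eta$, and it then stores two subspaces from the best move. For the centre it stores the majority of the inputs' centre subspaces. For the target it stores the centre subspace of the third input.

*Claim.* In each round:

1. every name of value more than $6\eta$ is kept;
2. the computed value of a kept name is within $3\eta$ of its value;
3. a kept name has positive value, its subspaces locate its centre and target, and its centre subspace is isotropic and contains all adjacencies of the centre outside its dirty set.

*Proof.* Assume the claim for the previous round, and consider a move with kept inputs. If one of the distances among its six vertices exceeds $M/4$, its true and computed margins are both zero. Otherwise they differ by at most $3\eta$, by Lemma 4. Taking a minimum does not increase errors, so its true and computed scores differ by at most $3\eta$.

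If a name has value more than $6\eta$, so do the inputs of its best move. That move is therefore considered, which gives (1), and also (2) for this name. If a kept name has value at most $6\eta$, then (2) holds because its computed value lies between $3\eta$ and its value plus $3\eta$.

The true score of the chosen move is thus positive and within $6\eta$ of the best. So the chosen move is listed. Lemma 5 and regularity give (3). ∎

**Every deep vertex is reached.** Let $x$ be deep, and let $P$ be a path from $x$ with at least one edge and length less than $3K$. We construct a name with centre $x$ and a target $z$ such that $P\subseteq[x,z]$.

Start a walk along each of the three edges at $x$, with the third walk following $P$ to its end. After these prescribed starts, each walk always turns into the branch with fewer leaves. Let $y_i$ be the first vertex of walk $i$ at distance at least $8K$ from $x$. Let $w_i$ be the first vertex at distance at least $K$ beyond $y_i$. If the walk ends before reaching such a vertex, let $w_i$ be its final leaf.

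- If $w_i$ is not deep, input $i$ is the name of a leaf nearest to $w_i$. The path from $x$ to this leaf follows the walk for more than $3K$, and its length lies in $[5K,16K]$.
- If $w_i$ is deep, construct input $i$ recursively. Use the centre $w_i$ and the path that returns to $y_i$ and then takes the edge at $y_i$ not used by the walk. This path has length less than $3K$. We get $\alpha_i\in[K,2K]$ and $\beta_i\in[8K,9K]$.

Every target is within $16K$ of its centre, so all six centres and targets of the inputs are within $27K$ of $x$. The margin of the move is therefore at least $K$.

A recursive call stays inside the clade beyond $y_i$, and each of its walks turns at least once into the smaller of two branches before the next call. So the number of leaves in the clade at least halves at each level, and the recursion has depth at most $\log_2n$. In the last round the name has value at least $K-O(\eta\log^2n)>6\eta$, and it is kept. This proves Lemma 7. ∎

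### 5.2 Joining clades

Let the *net* consist of the leaves and the vertices located by Lemma 7. Every vertex is within $5K$ of the net.

**Lemma 8.** *There is a polynomial time test on located vertices $x,y,p,q$ that accepts only if $[x,y]$ and $[p,q]$ are disjoint. It accepts whenever $D(x,y)\le M/10$ and the two paths are more than $4\eta$ apart.*

*Proof.* Form a graph on the net together with $p$ and $q$. Join $p'$ to $q'$ if $\hat d(x,y)$ and $\hat d(p',q')$ are both less than $M/5$ and

$$\hat d(x,p')+\hat d(y,q')>\hat d(x,y)+\hat d(p',q')+4\eta .$$

Accept if $p$ and $q$ are connected.

By Lemma 4, an edge implies $D(x,p')+D(y,q')>D(x,y)+D(p',q')$. This is impossible if $[p',q']$ meets $[x,y]$, which proves the first claim.

Conversely, suppose that $[x,y]$ and $[p',q']$ have length at most $M/10$ and are more than $4\eta$ apart. The two true sums then differ by more than $8\eta$. So $p'$ and $q'$ are joined if neither distance on the left exceeds $M/4$. They are also joined if one does, since $M/4-\eta>M/5+6\eta$.

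Now follow $[p,q]$. Skip its vertices within $6K$ of $[x,y]$, which form a subpath of length at most $12K$. Replace each remaining vertex by a net point within $5K$, and put $p$ and $q$ at the ends of the sequence. Consecutive points are at most $24K$ apart, and the path between them stays more than $4\eta$ from $[x,y]$. So they are joined. ∎

*Proof of Theorem 2(1).* Let $j=\lfloor24c_1\rfloor+1$, so that any path of $j$ edges is longer than $4\eta$. Let $c_2=4^{j+1}$, and use Lemma 6 with $r=2c_2+4$.

We maintain a partition of the leaves into clades of known topology, starting from single leaves. Contracting each clade to its top gives a binary tree $T^*$. For four current clades, call $AB|XY$ *certified* if Lemma 8 accepts $x_A,x_B,x_X,x_Y$.

Call $A$ and $B$ *close* if, for some $X$, the split $AB|XY$ is certified for all but at most $c_2$ of the remaining clades $Y$. At most $c_2+1$ branches then hang off the path between their tops, so the path has at most $c_2+2$ edges.

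We join $A$ and $B$ if there is an $X$ such that each remaining clade $Y$ satisfies one of two conditions:

- $AB|XY$ is certified; or
- $A$ is close to each of $B,X,Y$, and the four point method on $L_A,L_B,L_X,L_Y$ returns $AB|XY$.

By Lemmas 6 and 8 all these splits are true, so $A$ and $B$ are siblings. We compute the estimate of the new clade and repeat until three clades remain.

It remains to show that some pair can always be joined. If there are at most $c_2+3$ clades, all pairs are close and any two siblings qualify.

Otherwise root $T^*$ at a leaf $R$. Among the vertices with at least $2^{j+1}$ leaves below them, choose $w$ with the most edges between it and $R$. A vertex at most $j$ edges above $w$ has at most $2^{j+1}\cdot2^{j+1}=c_2$ leaves below it. In particular, $w$ has an interior ancestor $w'$ exactly $j$ edges above it.

Let $A,B$ be any two clades below $w$. Then $D(x_A,x_B)\le(c_2+2)K\le M/10$, and $AB|RY$ is certified for every $Y\neq R$ not below $w'$. So all pairs below $w$ are close.

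Finally, choose siblings $A,B$ whose parent is at least $j$ edges below $w$. They exist because $w$ has at least $2^{j+1}$ leaves below it. Choose $X$ below the other child of $w$. The first condition holds for every $Y$ not below $w$, and the second holds for every remaining $Y$ below $w$. ∎

## 6 Lower Bounds

Two long edges can share $k$ inversions by chance, and this imitates an edge of length $k$. Inversions do not commute, so we cannot simply move the shared ones to the start of both edges. We use an entropy argument instead.

Fix a genome $u$. Let $p$ be the law of the genome after $K$ random inversions. Let $J(a,b)$ be the joint law of the endpoints of two such walks that share their first $k$ steps and then continue independently. Both marginals of $J$ equal $p$. Put

$$\iota(a,b)=\log\frac{J(a,b)}{p(a)p(b)} .$$

**Lemma 9.** *There is an absolute constant $C_1$ such that, for $1\le k\le K/\log N$ and $(a,b)$ drawn from $J$,*
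$$\Pr\left[\iota(a,b)>t_k\right]\le\tfrac14,\qquad\text{where } t_k=k\log\left(C_1kN^2/K^2\right).$$

*Proof.* Let $\omega$ be the sequence of the $k$ shared pairs. For an observation $o$, let $\psi(o)=-\log\Pr[\omega\mid o]$, evaluated at the true $\omega$. The endpoints are independent given $\omega$, so Bayes' rule gives

$$\iota(a,b)=k\log N_2-\psi(a)-\psi(b)+\psi(a,b).\tag{2}$$

*The mean of $\psi(a)$.* Let $G_t$ be the walk and $H_t$ the entropy of $G_t$. This entropy does not depend on the starting genome. As in [6], $H_t-H_{t-1}$ is the mutual information of $G_1$ and $G_t$, so it is nonincreasing in $t$. The mutual information of $\omega$ and $a$ is therefore $H_K-H_{K-k}\le kH_K/K$.

The number of perfect matchings that form $N-i$ cycles with $u$ is the coefficient of $x^i$ in $\prod_{l=0}^{N-1}(1+2lx)$. Indeed, if we match the ends one at a time, exactly one of the $2l+1$ available partners closes a cycle. This coefficient is at most $N^{2i}/i!$. Summing over $i\le K$ gives $H_K\le K\log(eN^2/K)$. Hence

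$$\mathbf E\,\psi(a)\ge k\log K-O(k).\tag{3}$$

*Upper tails.* Suppose that $o$ determines a set $\mathcal L$ of pairs. Let $\mathcal E$ be the event that all pairs of $\omega$ lie in $\mathcal L$. Summing over $\omega$ for fixed $o$ gives

$$\mathbf E\big[1_{\mathcal E}\,e^{\psi(o)}|\mathcal L|^{-k}\big]\le1,\qquad \mathbf E\big[e^{\psi(o)}N_2^{-k}\big]\le1 .$$

Since $x^+\le e^x$, for each $y\ge1$ we get

$$\mathbf E(\psi(o)-k\log y)^+\le2+k\,\mathbf E|\mathcal L|/y+\Pr[\mathcal E^c]\,k\log N_2 .\tag{4}$$

Let $\mathcal L_a$ consist of the pairs of slots whose adjacencies in $u$ lie on one cycle of $u\cup a$. Define $\mathcal L_b$ in the same way. Each cycle lies within a component of the graph of pairs of the corresponding walk. A component that is a tree gives a single cycle, because an inversion cutting two different cycles merges them.

Let $\Gamma$ consist of all $2K-k$ pairs of the two walks. By Lemma 1 with $\lambda=2$ and $s=0$, both $|S(\Gamma)|^2$ and $\nu(\Gamma)$ have expectation $O(1)$. The bad components contain at most $|S(\Gamma)|+\nu(\Gamma)$ pairs. By exchangeability, the probability that they contain a shared pair is $O(k/K)$. If they contain none, all shared pairs lie in $\mathcal L_a\cap\mathcal L_b$.

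In a graph of $l\le K$ random pairs, counting paths bounds the expected number of connected pairs of slots by $\sum_{i\ge1}N^{i+1}(l/N_2)^i=O(l)$. Thus $\mathbf E|\mathcal L_a|=O(K)$.

A member of $\mathcal L_a\cap\mathcal L_b$ outside $S(\Gamma)$ is joined by a unique path in $\Gamma$. This path must belong to both walks, so it consists of shared pairs. Thus $\mathbf E|\mathcal L_a\cap\mathcal L_b|=O(k)$. Now (4) gives

$$\mathbf E(\psi(a)-k\log K)^+=O(k),\qquad\mathbf E(\psi(a,b)-k\log k)^+=O(k).$$

The first bound and (3) imply $\mathbf E(k\log K-\psi(a))^+=O(k)$, and the same holds for $b$. By (2),

$$\mathbf E\big(\iota(a,b)-k\log(kN_2/K^2)\big)^+=O(k).$$

Markov's inequality completes the proof. ∎

*Proof of Theorem 2(2).* Let $k=\lceil(1-\epsilon)\kappa\rceil$. Hang three leaves $a,b,c$ at distance $K$ from $u$ in one of two ways: either $b,c$ share an initial edge of length $k$, or $a,b$ do. The two laws of the leaves are

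$$P_1=p(a)J(b,c),\qquad P_2=J(a,b)p(c).$$

Consider the probability law $Q=J(a,b)J(b,c)/p(b)$. Under $Q$, both $(a,b)$ and $(b,c)$ have law $J$. On its support, $P_1=Qe^{-\iota(a,b)}$ and $P_2=Qe^{-\iota(b,c)}$. Lemma 9 gives

$$\sum_{a,b,c}\min(P_1,P_2)\ge\tfrac12e^{-t_k}=n^{-1+\epsilon-o(1)} .$$

Take a fixed rooted tree with edges of length $K$. Attach such a triple at each of $\lfloor n/3\rfloor$ of its leaves, so that there are $n$ leaves in all. Choose the shapes of the triples independently and uniformly. Different choices give different topologies.

Reveal the genomes of the fixed tree to the estimator. The triples are then independent testing problems, each with error probability at least $n^{-1+\epsilon-o(1)}$. The probability of solving all of them is at most $\exp(-n^{\epsilon-o(1)})$. ∎

*Proof of Theorem 1(2).* Start at a leaf, apply $K-1$ inversions to reach $u$, and reveal $u$. In the first tree, the interior vertex is $u$ and the other two edges have length $K$. In the second, the interior vertex is one inversion beyond $u$ and the other two edges have length $K-1$.

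The other two leaves have laws $p\otimes p$ and $J$ respectively, with $k=1$. A correct estimator must output $u$ in the first case and must not in the second. By Lemma 9, its two error probabilities sum to at least $\sum\min(p\otimes p,J)\ge\frac34e^{-t_1}=\Omega(g^2)$. ∎

*Remark 2.* The hypothesis $N\ge\log^5n$ in Theorem 2(1) cannot be replaced by $N\ge C\log n$. Let $\log n\le N\le\log^{3/2-\epsilon}n$. Let $k$ be the least even integer above $(1+\epsilon)\kappa$, and let $j=\lceil k/\log k\rceil$.

Walks from $u$ that use only the first $j$ slots reach at most $(2j)^j$ genomes. Apply the Cauchy–Schwarz inequality at time $k/2$. By symmetry of the chain, the walk is back at $u$ at time $k$ with probability at least

$$\left(\tbinom j2/N_2\right)^k(2j)^{-j}\ge n^{-(1+\epsilon)(1-2\epsilon)-o(1)}.$$

If all three pendant edges of a triple have length $K$, this bounds $\sum\min(P_1,P_2)$ from below. So reconstruction fails as above.

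## 7 Discussion

When edges carry $gN$ inversions, a constant fraction of an ancestor's adjacencies are broken on all three incident edges. Theorem 1 recovers them anyway, because each inversion leaves a linear relation between the adjacencies it removes and those it creates. The uncertainty that remains comes from coincidences among inversions. These are bounded in number at a typical edge, and they limit the resolution of the whole tree to $\log n/\log\log n$ inversions.

Our results are asymptotic. The constant $g_0$ is very small, the dynamic program of Section 5.1 has high degree, and we have run no experiments. The learning rule of Section 4 needs only $O(n)$ Gaussian eliminations, and it may be useful on its own.

We do not know the largest $g$ for which the theorems hold. Nor do we know the least exponent $\theta$ for which $N\ge\log^\theta n$ suffices in Theorem 2. Our bounds place it between $3/2$ and $5$.

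## Appendix: Proof of Lemma 1

A *potential pair* is an inversion of $H$ together with a pair of slots, and it has weight $4/N_2$. A *potential mark* is a source together with a slot, and it has weight $2s/N$. For a set $F$ of these objects, let $w(F)$ be the product of their weights. Let $\mathcal A_0\supseteq\mathcal A$ be the event that each source has at most $s$ dirty slots.

*Claim.* $\Pr[F\subseteq\Gamma,\ \mathcal A_0]\le w(F)$.

*Proof.* The pairs in different clades, and those outside all the clades, are independent. So it suffices to treat one source $(x,S)$.

Suppose that $F$ prescribes $j$ pairs on the path from $x$ to the top, covering a set $U$ of slots, and $b$ marks. We may assume that the pairs belong to distinct inversions and that $b\le s$. By Definition 2(b), the pairs retained in $\Gamma$ avoid $S$. So we may also assume that the marks avoid $U$.

The pairs take their prescribed values with probability $N_2^{-j}$. Given this, the law of $S$ is invariant under permutations of the slots outside $U$, by Definition 2(a). If $|U|\le N/2$, the conditional probability that $|S|\le s$ and $S$ contains the marks is therefore at most $(2s/N)^b$.

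If $|U|>N/2$, then $j>N/4$. In that case $4^j(2s/N)^b\ge4^{N/4}e^{-N/(2e)}\ge1$, so the bound $N_2^{-j}$ is already enough. ∎

Call $F$ a *witness* if it is connected and linearly dependent and covers $m\le2N/\lambda$ slots. Let $\Sigma$ be the sum of $2^m\lambda^{\nu^*(F)}w(F)$ over all witnesses, where $\nu^*(F)$ is $\nu(F)$ plus the number of special pairs in $F$.

On $\mathcal A$, the bad components form a collection of witnesses on disjoint sets of slots. Summing the claim over all nonempty such collections bounds the expectation in the lemma by $e^\Sigma-1$. It remains to bound $\Sigma$.

Absorb the factor $\lambda$ for each special pair into its weight. The total weight on any pair of slots is then at most $\rho=4(h+\lambda h')/N_2$. The total weight of marks on any slot is at most $q=8s/N$. The hypotheses give $N\rho\le1/200$ and $\lambda q\le1$.

A witness on $m$ slots consists of a spanning tree, $a$ further pairs and $b$ marks. It has $\nu=a+(b-1)^+\ge1$. By Cayley's formula, the spanning trees on $m$ slots have total weight at most

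$$\frac{N^m}{m!}\,m^{m-2}\rho^{m-1}\le Ne^mm^{-2}(N\rho)^{m-1}.$$

For each spanning tree, the further pairs and marks contribute at most

$$\sum_{a\ge1\text{ or }b\ge2}\lambda^{a+(b-1)^+}\frac{(m^2\rho)^a}{a!}\frac{(mq)^b}{b!}\le\lambda m^2(\rho+q^2)\,e^{\lambda m^2\rho+\lambda mq}.$$

The exponential is at most $e^{2m}$, because $\lambda m\le2N$. When $m=1$ we have $a=0$, and the term $\rho$ in the factor $\rho+q^2$ is absent. Since $2e^3N\rho<1/2$,

$$\Sigma\le\lambda\sum_{m\ge1}(2e^3)^m(N\rho)^{m-1}\left(N\rho\,1_{m\ge2}+Nq^2\right)=O\left(\lambda\left((N\rho)^2+Nq^2\right)\right).$$

Substituting the values of $\rho$ and $q$ proves the lemma. ∎
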